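# The Exact Price of a Fixed Budget in Bandits with Limited Precision Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the boxed bandit of Reddy, Karthik, Karamchandani and Nair, a learner reaches $K$ arms only through $M$ boxes, each of which pulls a random arm from an unknown distribution. They showed that at fixed confidence, one algorithm is asymptotically optimal on every instance. We determine how much of this guarantee survives when the number of selections is fixed in advance. For unit-variance Gaussian arms with means in $[0,\Delta]$, the largest fraction of the instance-optimal error exponent that one policy can secure on all instances is exactly $1/R$, where
$$R=M-(M-K+1)_+\,e^{-\Delta^2/2}.$$
This holds for every $K\ge2$, $M\ge1$ and $\Delta>0$. Unknown boxes, which are free to first order at fixed confidence, thus cost a factor linear in $M$ even with two arms. We also give a nearly optimal rule that takes $O(M)$ time per step and satisfies a non-asymptotic error bound for arbitrary overlapping boxes.

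## I. Introduction

Reddy et al. [1] introduced a best arm identification problem in which the learner selects boxes rather than arms. The selected box pulls a random arm, and the learner sees that arm and its reward. They proved that the least expected number of selections needed for error probability $\delta$ grows as $\log(1/\delta)/T^*$, for an explicit instance-dependent rate $T^*$. Their algorithm approaches this limit knowing neither the means nor the boxes. We ask how far the result extends from an expected number of selections to a deterministic one.

### A. Motivation

A running example in [1] is the search for the most contagious strain of a pathogen through local testing facilities. Such a campaign often has a fixed stock of tests. A facility that has not yet returned a rare strain may lack that strain, or may have been unlucky. A sequential learner can absorb bad luck by occasionally running longer. A learner with a fixed stock must insure against it by continuing to use apparently useless facilities. We compute the cost of this insurance.

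### B. Analytical Challenges

Error exponents are decided by exponentially rare histories. On these histories, the estimates of both the means and the boxes can be wrong, and they need not converge. Tracking arguments such as those of [1] say nothing there. An optimal policy needs an allocation that protects every instance that could have produced the data, and it must keep this protection when the apparent instance changes over time.

### C. Contributions

Put $r=\min\{M,K-1\}$. Theorems 1 and 2 show that the price of a fixed budget equals
$$R=r+(M-r)\big(1-e^{-\Delta^2/2}\big). \tag{1}$$
Each of the first $K-1$ boxes contributes $1$, and each further box contributes $1-e^{-\Delta^2/2}$. The growth in $M$ comes from not knowing the boxes: a learner who knows them loses a factor of at most $K(1+\Delta^2/8)$.

Measured against the rate $T^*$ of [1], the price lies between $r+(M-r)\Delta^2/2$ and $r+M\Delta^2/2$. Theorem 3 gives an efficient rule with price at most $K+M\Delta^2/2$ against $T^*$, and with an error bound valid at every budget. This answers the fixed-budget version of the closing question of [1], which asks for efficient algorithms with non-asymptotic guarantees when boxes overlap. We also show that the high-probability stopping bound of [1, Theorem 3] cannot extend to overlapping boxes without losing a factor linear in $M$.

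### D. Related Works

The closest works are [1] and the study of mediators' feedback by Poiani et al. [2], both at fixed confidence. Jain et al. [3] use boxes under a fixed budget, but their task is community mode estimation. We know of no earlier characterisation of error exponents for best arm identification with unknown boxes.

With direct access to the arms, a fixed budget costs a factor of order $\log K$ relative to the fixed-confidence complexity [4], [5]. Komiyama et al. [6] and Degenne [7] formulated the minimax ratio of exponents that we use. For a broad class of identification tasks, Degenne bounds the ratio to the best static allocation by the number of actions, and shows that this is tight for a task called positivity. Goldberger [8] recently proved a lower bound of $1+(\log K)/8$ on that ratio for best arm identification with $K\ge3$. Our ratio is exact, and for $M\ge K$ it lies strictly between $1$ and the number of actions.

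Our proofs borrow several ideas. The converse raises one arm at a time as in [5], [7], on separated scales as in [8]. Our allocation is a regularised D-optimal design [9]. Its conversion into a policy follows the link between approachability and online learning [10], [11], using online gradient ascent [12]. The efficient rule uses the linear reward–inaction update from learning automata [13].

## II. Formulation and Preliminaries

Fix $K\ge2$, $M\ge1$ and $\Delta>0$, all known to the learner. A *box matrix* $\boldsymbol q$ is an $M\times K$ row-stochastic matrix with positive entries and rows $q_m$. An *instance* $C=(\boldsymbol q,\boldsymbol\mu)$ consists of a box matrix and means $\boldsymbol\mu\in[0,\Delta]^K$ with a unique best arm $a^\star(C)$.

Selecting box $B_t=m$ pulls arm $A_t=k$ with probability $q_{m,k}$. The learner observes $A_t$ and a reward $X_t\sim\mathcal N(\mu_k,1)$. Let $N(t,m)$ count the selections of box $m$ up to time $t$, and let $N_k(t)$ count the pulls of arm $k$.

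A policy $\pi$ specifies, for each budget $n$, how to make $n$ selections and then name an arm $\hat a$. It is *consistent* if its error probability tends to zero on every instance. Define
$$E(\pi,C)=\liminf_{n\to\infty}-\frac1n\log P_C\big(\hat a\ne a^\star(C)\big),\qquad \Gamma^*(C)=\sup_{\pi\text{ consistent}}E(\pi,C).$$
The supremum allows the policy to be tailored to $C$. The *price of a fixed budget* is
$$\inf_\pi\ \sup_C\ \frac{\Gamma^*(C)}{E(\pi,C)}.$$
The corresponding quantity at fixed confidence equals $1$ by [1, Theorems 1 and 2].

Write $\rho=e^{-\Delta^2/2}$, so that $R=M(1-\rho)+r\rho$. For $x,y\ge0$, let
$$h(x,y)=\min_{\theta\in[0,1]}\{\theta^2x+(1-\theta)^2y\}=\frac{xy}{x+y},\qquad h(0,0)=0.$$
Let $\Sigma_M$ be the simplex of allocations over boxes. With $a=a^\star(C)$, the rate in [1] is
$$T^*(C)=\max_{w\in\Sigma_M}\min_{b\ne a}\,h(p_a,p_b)\frac{(\mu_a-\mu_b)^2}{2},\qquad p_k=\sum_m w_mq_{m,k}.$$

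For any arms $a\ne b$, gap $D\in(0,\Delta]$ and $\theta\in[0,1]$, define $\boldsymbol d=\boldsymbol d(a,b,D,\theta)$ by
$$d_a=\frac{\theta^2D^2}{2},\qquad d_b=\frac{(1-\theta)^2D^2}{2},\qquad d_k=0\ \text{ otherwise},$$
and put
$$\Gamma_{ab}(\boldsymbol q,D)=\min_{\theta\in[0,1]}\max_m\Big(-\log\sum_kq_{m,k}e^{-d_k}\Big).$$
This quantity is positive, and taking $\theta=1/2$ shows that it is at most $\Delta^2/8$.

**Lemma 1.** *For every instance, with $a=a^\star(C)$,*
$$\Gamma^*(C)=\min_{b\ne a}\Gamma_{ab}(\boldsymbol q,\mu_a-\mu_b).$$
*Moreover, $G^*(C):=1-e^{-\Gamma^*(C)}$ satisfies*
$$\Gamma^*\ \ge\ G^*\ \ge\ \max\Big\{\frac{\Gamma^*}{1+\Delta^2/8},\ \frac{1-\rho}{\Delta^2/2}\,T^*\Big\}. \tag{2}$$

All proofs are in the appendices.

## III. The Price of a Fixed Budget

### A. Converse: Asymptotic Lower Bound

**Theorem 1.** *Let $\pi$ be any policy and let $c>0$.*

1. *If $E(\pi,C)\ge c\,\Gamma^*(C)$ for all $C$, then $1/c\ge R$.*
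2. *If $E(\pi,C)\ge c\,T^*(C)$ for all $C$, then $1/c\ge r+(M-r)\Delta^2/2$.*

The proof examines the policy on a single reference instance. There, $r$ boxes are each the only useful source of a rare arm, and each of them must receive a fraction $c$ of the budget. The other boxes look useless, but any of them could be a much richer source of the rarest arm. Each of them must receive a fraction $c(1-\rho)$.

The second obstruction also affects stopping times. For $\Delta\le1$ and arms partitioned among the boxes, [1, Theorem 3] gives the guarantee below with an absolute constant $\alpha$.

**Proposition 1.** *Suppose a family of sequential algorithms, indexed by $\delta$, errs with probability at most $\delta$ on every instance. Suppose also that for every $C$ and all sufficiently small $\delta$, the stopping time $\tau$ satisfies*
$$P_C\big(\tau>\alpha\log(1/\delta)/T^*(C)\big)\le\delta.$$
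*Then $\alpha\ge M\Delta^2/2$.*

### B. An Allocation That Protects Every Instance

Suppose the boxes appear to follow a matrix $\boldsymbol q'$. For an allocation $w$, write $p_k=\sum_mw_mq'_{m,k}$. If $M\le K-1$, let $w(\boldsymbol q')$ be uniform. Otherwise, let it be the maximiser over $\Sigma_M$ of
$$(1-\rho)\sum_{m=1}^M\log w_m+\rho\sum_{k=1}^K\log p_k. \tag{3}$$

**Lemma 2.** *Let $w=w(\boldsymbol q')$. For every box matrix $\boldsymbol q$, all $a\ne b$ and all $D\in(0,\Delta]$,*
$$\sum_mw_m\mathrm{KL}(q'_m\|q_m)+h(p_a,p_b)\frac{D^2}{2}\ \ge\ \frac{\Gamma_{ab}(\boldsymbol q,D)}{R}. \tag{4}$$

The first term measures how unlikely it is for $\boldsymbol q$ to imitate $\boldsymbol q'$. The second measures how unlikely it is for the resulting pulls to rank $a$ and $b$ incorrectly.

### C. Achievability: Handling Misleading Histories

We use Lemma 2 without estimating the boxes. Let $\mathcal L$ be the closed convex hull of all $M\times K$ matrices of the form
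$$\ell_{m,k}=\log q_{m,k}-d_k+\frac{\Gamma_{ab}(\boldsymbol q,D)}{R}, \tag{5}$$
where $\boldsymbol q$ and $\boldsymbol d=\boldsymbol d(a,b,D,\theta)$ range over all choices. The set $\mathcal L$ depends only on $K$, $M$ and $\Delta$.

**Lemma 3.** *Every $\ell\in\mathcal L$ has a row $m$ with $\sum_ke^{\ell_{m,k}}\le1$.*

Below, $\mathrm{Proj}$ is Euclidean projection onto $\mathcal L$, and $\boldsymbol e_{m,k}$ is the matrix with a single $1$ in position $(m,k)$.

> **Algorithm 1: Boxed-Bandit Projection Algorithm (BBPA)**
>
> 1. Set $\ell^1=\mathrm{Proj}(0)$.
> 2. For $t=1,\dots,n$:
>    - Select the box $B_t$ of least index with $\sum_k\exp(\ell^t_{B_t,k})\le1$, and observe $(A_t,X_t)$.
>    - Set $\ell^{t+1}=\mathrm{Proj}\big(\ell^t+n^{-1/2}\boldsymbol e_{B_t,A_t}\big)$.
> 3. Among the pulled arms, output one with the largest empirical mean.

**Performance analysis of BBPA.** Let $q_{\min}$ be the smallest entry of $\boldsymbol q$, and put
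$$\kappa(\boldsymbol q)=\tfrac12\Big[1+MK\big(\log(1/q_{\min})+\Delta^2/2\big)^2\Big].$$

**Theorem 2.** *For every instance and every $n\ge1$, BBPA satisfies*
$$P_C\big(\hat a\ne a^\star(C)\big)\le(K-1)\exp\Big(-\frac{n\,\Gamma^*(C)}{R}+\kappa(\boldsymbol q)\sqrt n\Big).$$
*Together with Theorem 1, this shows that the price of a fixed budget is exactly $R$.*

Since $\rho\Delta^2/2\le1-\rho$, inequality (2) also shows that BBPA has exponent at least $T^*/(r+M\Delta^2/2)$. Its selections use only the identities of the pulled arms. Adapting the selections to the rewards therefore cannot lower the worst-case price.

## IV. An Efficient Algorithm

We do not know how to compute the projection in BBPA efficiently. The next rule avoids it and does not need to know the budget. For each arm, it keeps a discounted record of the boxes that have produced that arm. Let $\bar R=M(1-\rho)+K\rho$, which equals $R+\rho$ when $M\ge K-1$.

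> **Algorithm 2: Boxed-Bandit Reward–Inaction (BBRI)**
>
> 1. Set $y_{m,k}=1/M$ for all $m,k$.
> 2. At each time $t$:
>    - Select box $m$ with probability $w_m=\big(1-\rho+\rho\sum_ky_{m,k}\big)/\bar R$, and observe $(A_t,X_t)$.
>    - For every $m$, replace $y_{m,A_t}$ by $\rho\,y_{m,A_t}+(1-\rho)\mathbf 1_{\{B_t=m\}}$.
> 3. Among the pulled arms, output one with the largest empirical mean.

Each step takes $O(M)$ operations if the row sums of $y$ are stored.

**Theorem 3.** *For every instance and every $n\ge1$, BBRI satisfies*
$$P_C\big(\hat a\ne a^\star(C)\big)\le2KM\lceil\Delta\sqrt n\,\rceil\exp\Big(-\frac{nG^*(C)}{\bar R}\Big)\le2KM\lceil\Delta\sqrt n\,\rceil\exp\Big(-\frac{n\,T^*(C)}{K+M\Delta^2/2}\Big).$$

Appendix E also verifies two baselines. Round-robin selection has exponent at least $\Gamma^*/M$, so it attains the optimal price when $M\le K-1$. A learner who knows $\boldsymbol q$ can achieve $\Gamma^*/\big(K(1+\Delta^2/8)\big)$ for any number of boxes.

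## V. Concluding Remarks

The instance optimality established in [1] carries over to a fixed budget with a loss of exactly $R$, and $R>1$ whenever there are at least two boxes. With two arms and means in $[0,1]$, the loss is $1+(M-1)(1-e^{-1/2})$, or about $0.39M+0.61$.

This is a worst-case statement, and our hard instances contain very rare arms. The price when all entries of $\boldsymbol q$ are bounded below remains open. So does the question of whether an efficient algorithm attains $R$ exactly when $M\ge K$.

## Appendices

We use two standard facts. The first is Gibbs' variational inequality: for positive probability vectors $u,v$ and any real vector $f$,
$$\mathrm{KL}(u\|v)+\sum_ku_kf_k\ge-\log\sum_kv_ke^{-f_k}, \tag{6}$$
with equality when $u_k\propto v_ke^{-f_k}$.

The second is a change of measure. For $C'=(\boldsymbol q',\boldsymbol\lambda)$ and $C=(\boldsymbol q,\boldsymbol\mu)$, one selection of box $m$ has divergence
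$$I_m(C',C)=\mathrm{KL}(q'_m\|q_m)+\sum_kq'_{m,k}\frac{(\lambda_k-\mu_k)^2}{2}.$$
By the chain rule and data processing (see [14, Lemma 1]), every event $F$ determined by an $n$-step run satisfies
$$\sum_m\mathbb E_{C'}[N(n,m)]\,I_m(C',C)\ge P_{C'}(F)\log\frac1{P_C(F)}-\log2. \tag{7}$$
Let $\pi$ be consistent, and let $w$ be a limit point of $\big(\mathbb E_{C'}[N(n,m)]/n\big)_m$. Taking $F=\{\hat a\ne a^\star(C)\}$ gives
$$E(\pi,C)\le\sum_mw_mI_m(C',C)\qquad\text{whenever }a^\star(C)\ne a^\star(C'). \tag{8}$$
The same $w$ serves for all such $C$.

### Appendix A: Proof of Lemma 1

Write $\gamma=\min_{b\ne a}\Gamma_{ab}(\boldsymbol q,\mu_a-\mu_b)$ and
$$g_m(\boldsymbol\lambda)=-\log\sum_kq_{m,k}e^{-(\lambda_k-\mu_k)^2/2}.$$

*Upper bound.* Choose $b$ and $\theta$ attaining $\gamma$. Obtain $\boldsymbol\lambda$ from $\boldsymbol\mu$ by moving coordinates $a$ and $b$ to $\mu_a-\theta(\mu_a-\mu_b)$. Then $\max_mg_m(\boldsymbol\lambda)=\gamma$.

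Some arm $i\ne a$ maximises $\boldsymbol\lambda$. With $e_i$ the $i$th unit vector, $\boldsymbol\lambda^\varepsilon=(1-\varepsilon)\boldsymbol\lambda+\varepsilon\Delta e_i$ lies in $[0,\Delta]^K$ and has unique best arm $i$. Take $q'_{m,k}\propto q_{m,k}e^{-(\lambda^\varepsilon_k-\mu_k)^2/2}$. By (8) and the equality case of (6), every consistent policy has $E(\pi,C)\le\max_mg_m(\boldsymbol\lambda^\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $\Gamma^*\le\gamma$.

*Lower bound.* Fix $\varepsilon>0$ and consider the following policy, tailored to $C$. Select each box $\lfloor\sqrt n\rfloor$ times and form the empirical estimate $\hat C=(\hat{\boldsymbol q},\hat{\boldsymbol\mu})$, giving unpulled arms mean zero. Let $b$ maximise $\hat{\boldsymbol\mu}$. If $b=a$, output $a$.

Otherwise $|\hat\mu_a-\mu_a|+|\hat\mu_b-\mu_b|\ge\mu_a-\mu_b$, so some box $m$ has $g_m(\hat{\boldsymbol\mu})\ge\gamma$. Use this box for the remaining $n'=n-o(n)$ steps. Output $b$ if the log-likelihood ratio of $\hat C$ against $C$ on these new observations is at least $n'(\gamma-\varepsilon)$, and output $a$ otherwise.

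Under $C$, Markov's inequality bounds the error probability by $e^{-n'(\gamma-\varepsilon)}$. Under any instance $C'=(\boldsymbol q',\boldsymbol\lambda)$, we have $\hat C\to C'$ in probability, so $b=a^\star(C')$ with probability tending to one. If this arm is not $a$, the law of large numbers shows that the log-likelihood ratio divided by $n'$ equals $I_m(C',C)+o_P(1)$. By (6),
$$I_m(C',C)\ge g_m(\boldsymbol\lambda)\ge\gamma-o_P(1),$$
so $b$ is output with probability tending to one. The policy is therefore consistent, and $\Gamma^*\ge\gamma-\varepsilon$.

*Proof of (2).* The bounds involving only $\Gamma^*$ follow from $x\ge1-e^{-x}\ge x/(1+x)$ and $\Gamma^*\le\Delta^2/8$. Next, with $\boldsymbol d=\boldsymbol d(a,b,\mu_a-\mu_b,\theta)$,
$$G^*=\min_{b,\theta}\max_m\sum_kq_{m,k}(1-e^{-d_k}). \tag{9}$$
Concavity gives $1-e^{-d_k}\ge(1-\rho)d_k/(\Delta^2/2)$. Replacing the maximum in (9) by the average under an allocation attaining $T^*$ gives the last bound. ∎

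### Appendix B: Proofs of Theorem 1 and Proposition 1

We first estimate $\Gamma^*$ and $T^*$ when the best arm $a$ is the bottleneck. Write
$$\bar q_k=\max_mq_{m,k},\qquad D_b=\mu_a-\mu_b,\qquad D=\min_{b\ne a}D_b,\qquad \varphi(x)=1-e^{-x^2/2}.$$

**Lemma 4.** *If $\bar q_bD_b^2/(\bar q_aD^2)\to\infty$ for every $b\ne a$ along a family of instances, then*
$$\Gamma^*\ge(1-o(1))\,\bar q_a\varphi(D),\qquad T^*\ge(1-o(1))\,\bar q_aD^2/2.$$

*Proof.* Fix $s\in(0,1)$. Every $\theta$ satisfies $\theta\ge1-s$ or $1-\theta\ge s$. Hence (9) gives
$$\Gamma^*\ge\min\Big\{\bar q_a\varphi((1-s)D),\ \min_{b\ne a}\bar q_b\varphi(sD_b)\Big\}.$$
For $T^*$, place mass $1-s$ on a box attaining $\bar q_a$ and spread mass $s$ uniformly. The same dichotomy gives
$$T^*\ge\min\Big\{\frac{(1-s)^3\bar q_aD^2}{2},\ \min_{b\ne a}\frac{s^3\bar q_bD_b^2}{2M}\Big\}.$$
The function $\varphi(x)/x^2$ is bounded away from $0$ and $\infty$ on $(0,\Delta]$, so the first term of each minimum is eventually the smaller one. Use $\varphi((1-s)D)\ge(1-s)^2\varphi(D)$ and let $s\downarrow0$. ∎

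*Proof of Theorem 1.* Either hypothesis makes $\pi$ consistent. Let $\varepsilon>0$ be small. For readability we place the means in $[-\varepsilon,\Delta-\varepsilon]$; adding $\varepsilon$ to every mean gives valid instances. All $o(1)$ terms refer to $\varepsilon\downarrow0$.

**The reference instance.** Define $C'=(\boldsymbol q',\boldsymbol\lambda)$ as follows. For $k\le r$, set
$$q'_{k,k}=\varepsilon^k,\qquad q'_{m,k}=\varepsilon^{r+1}\ \ (m\ne k),\qquad \lambda_k=-\varepsilon u_k,\quad\text{where }u_k=\varepsilon^{2(r-k+1)}.$$
In each row, divide the remaining probability equally among arms $r+1,\dots,K$. Set $\lambda_K=0$, and set $\lambda_k=-\varepsilon$ for $r<k<K$. The best arm is $K$. Let $w$ be the allocation in (8).

**Boxes $k\le r$.** Obtain $C$ from $C'$ by raising the mean of arm $k$ to $u_k$. Then $a=k$, $\bar q_a=\varepsilon^k$ and $D=u_k$. For $b<k$ or $b>r$, we have $\bar q_b/\bar q_a\to\infty$. For $k<b\le r$, we have $D_b\ge\varepsilon u_b$, and so
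$$\frac{\bar q_bD_b^2}{\bar q_aD^2}\ge\varepsilon^{2-3(b-k)}\to\infty.$$
By Lemma 4, both $\Gamma^*(C)$ and $T^*(C)$ are at least $(1-o(1))\varepsilon^ku_k^2/2$. On the other hand, (8) gives
$$E(\pi,C)\le(w_k+\varepsilon)\,\varepsilon^k(1+\varepsilon)^2u_k^2/2.$$
Thus $w_k\ge c-o(1)$ under either hypothesis.

**Boxes $j>r$.** Let $\beta=\varepsilon^{r-1/2}$. Obtain $C$ from $C'$ by raising the mean of arm $r$ to $\Delta-\varepsilon$ and replacing row $j$ by $q_j=(1-\beta)q'_j+\beta e_r$. Now $a=r$, $\bar q_a=(1+o(1))\beta$ and $D=\Delta-\varepsilon$. Every other arm has $\bar q_b/\beta\to\infty$. Lemma 4 gives
$$\Gamma^*(C)\ge(1-o(1))\beta(1-\rho),\qquad T^*(C)\ge(1-o(1))\beta\Delta^2/2.$$
Since $\mathrm{KL}(q'_j\|q_j)\le-\log(1-\beta)$, inequality (8) gives
$$E(\pi,C)\le-w_j\log(1-\beta)+\varepsilon^r\Delta^2/2=(w_j+o(1))\beta.$$
Thus $w_j\ge c(1-\rho)-o(1)$ in part 1, and $w_j\ge c\Delta^2/2-o(1)$ in part 2.

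Sum these bounds over all boxes, use $\sum_mw_m=1$, and let $\varepsilon\downarrow0$. ∎

*Proof of Proposition 1.* Let every row of $\boldsymbol q'$ give probability $\varepsilon^2$ to arm $1$ and equal probabilities to the other arms. Let $\lambda_K=\varepsilon$, with all other means zero, and put $C'=(\boldsymbol q',\boldsymbol\lambda)$. Obtain $C^j$ by raising the mean of arm $1$ to $\Delta$ and replacing row $j$ by $(1-\varepsilon)q'_j+\varepsilon e_1$. By symmetry, $T^*=T^*(C^j)$ does not depend on $j$. By Lemma 4, it is at least $(1-o(1))\varepsilon\Delta^2/2$.

Let $n=\lfloor\alpha\log(1/\delta)/T^*\rfloor$, and pad shorter runs with arbitrary selections. Let $F$ be the complement of $\{\tau\le n,\ \hat a=1\}$. For small $\delta$, we have $P_{C'}(F)\ge1-\delta$ and $P_{C^j}(F)\le2\delta$ for all $j$. Choose $j$ with $\mathbb E_{C'}[N(n,j)]\le n/M$. By (7),
$$n\Big(-\frac{\log(1-\varepsilon)}M+\frac{\varepsilon^2\Delta^2}2\Big)\ge(1-\delta)\log\frac1{2\delta}-\log2.$$
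Divide by $\log(1/\delta)$, let $\delta\downarrow0$, and then let $\varepsilon\downarrow0$. ∎

### Appendix C: Proof of Lemma 2

**Lemma 5.** *If a random variable $Z$ takes values in $[\rho,1]$ and $y\in(0,1]$, then*
$$\mathbb E[Z^{1/y}]\le(\mathbb E Z)^{1/(1-\rho+\rho y)}.$$

*Proof.* Put $s=1/(1-\rho+\rho y)\ge1$. Bernoulli's inequality gives
$$\rho^{-1/y}\ge1+\frac{1-\rho}{\rho y}=\frac1{s\rho y},$$
so $\rho^{1/y}\le s\rho y=1-s(1-\rho)$. Thus $z^{1/y}\le1-s(1-z)$ holds at $z=\rho$ and at $z=1$. By convexity, it holds on all of $[\rho,1]$. Taking expectations and applying Bernoulli's inequality again,
$$\mathbb E[Z^{1/y}]\le1-s(1-\mathbb EZ)\le(\mathbb EZ)^s.\qquad∎$$

To prove Lemma 2, take $\theta=p_b/(p_a+p_b)$ and $\boldsymbol d=\boldsymbol d(a,b,D,\theta)$. Put $x_m=\sum_kq'_{m,k}d_k>0$. Then
$$\sum_mw_mx_m=h(p_a,p_b)D^2/2.$$
By the definition of $\Gamma_{ab}$, some box $j$ satisfies $-\log\sum_kq_{j,k}e^{-d_k}\ge\Gamma_{ab}(\boldsymbol q,D)$. Let
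$$y=\frac{w_jx_j}{\sum_mw_mx_m}\in(0,1].$$
We claim that
$$Rw_j\ge1-\rho+\rho y. \tag{10}$$

If $M\le K-1$, then $Rw_j=1$ and (10) holds. Otherwise $r=K-1$. The maximiser of (3) is interior, so all partial derivatives of (3) are equal there. Averaging them with weights $w_m$ identifies their common value:
$$\frac{1-\rho}{w_j}+\rho\sum_k\frac{q'_{j,k}}{p_k}=M(1-\rho)+K\rho=R+\rho.$$
Since $\sum_kq'_{j,k}=1$, this rearranges to
$$Rw_j=1-\rho+\rho\sum_k(1-p_k)\frac{w_jq'_{j,k}}{p_k}. \tag{11}$$
On the other hand, $h(p_a,p_b)=\theta p_a=(1-\theta)p_b$, so
$$y=\theta\,\frac{w_jq'_{j,a}}{p_a}+(1-\theta)\frac{w_jq'_{j,b}}{p_b}.$$
Because $p_a+p_b\le1$, we have $\theta\le1-p_a$ and $1-\theta\le1-p_b$. The sum in (11) is therefore at least $y$, which proves (10).

Now discard the divergences of all boxes other than $j$. The left side of (4) is at least
$$\begin{aligned}
w_j\Big(\mathrm{KL}(q'_j\|q_j)+\frac{x_j}y\Big)
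&\ge-w_j\log\sum_kq_{j,k}e^{-d_k/y}\\
&\ge-\frac{w_j}{1-\rho+\rho y}\log\sum_kq_{j,k}e^{-d_k}\ \ge\ \frac{\Gamma_{ab}(\boldsymbol q,D)}R.
\end{aligned}$$
The first step is (6). The second is Lemma 5, applied to $Z=e^{-d_k}\in[\rho,1]$ with $k\sim q_j$. The third uses (10) and the choice of $j$. ∎

### Appendix D: Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Fix $\ell\in\mathcal L$. Put $S_m=\sum_ke^{\ell_{m,k}}$ and $q'_{m,k}=e^{\ell_{m,k}}/S_m$, and let $w=w(\boldsymbol q')$. Consider the affine function
$$f(\ell')=\sum_mw_m\sum_kq'_{m,k}\big(\ell'_{m,k}-\log q'_{m,k}\big).$$
At a matrix of the form (5), its value is
$$-\sum_mw_m\mathrm{KL}(q'_m\|q_m)-\sum_kp_kd_k+\frac{\Gamma_{ab}(\boldsymbol q,D)}R.$$
This is nonpositive by Lemma 2, since $\sum_kp_kd_k\ge h(p_a,p_b)D^2/2$ for every $\theta$. Hence $f\le0$ on all of $\mathcal L$. In particular $f(\ell)=\sum_mw_m\log S_m\le0$, so some $S_m$ is at most $1$. ∎

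*Proof of Theorem 2.* Let $a=a^\star(C)$, $D_b=\mu_a-\mu_b$ and $N_k=N_k(n)$. The selections ignore the rewards. Conditionally on the selected boxes and pulled arms, the rewards are therefore independent Gaussians. The Gaussian tail bound gives
$$P_C(\hat a=b)\le\mathbb E_C\exp\big(-h(N_a,N_b)D_b^2/2\big). \tag{12}$$
This also covers runs with $N_aN_b=0$, on which the integrand equals $1$.

For every $\ell\in\mathcal L$, nonexpansiveness of the projection gives
$$\|\ell^{t+1}-\ell\|^2\le\|\ell^t-\ell\|^2+\frac2{\sqrt n}\big(\ell^t_{B_t,A_t}-\ell_{B_t,A_t}\big)+\frac1n.$$
It also gives $\|\ell^1-\ell\|\le\|\ell\|$. Summing over $t$, we obtain on every run
$$\sum_{t=1}^n\ell_{B_t,A_t}\le\sum_{t=1}^n\ell^t_{B_t,A_t}+\frac{1+\|\ell\|^2}{2}\sqrt n. \tag{13}$$

Fix $b\ne a$ and an arm sequence $A_{1:n}$. This sequence determines every $B_t$ and $\ell^t$, and it has probability $\prod_tq_{B_t,A_t}$. Let $\ell$ be the matrix (5) for the true $\boldsymbol q$, the pair $(a,b)$, the gap $D_b$, and a $\theta$ attaining $h(N_a,N_b)$. Its entries have absolute value at most $\log(1/q_{\min})+\Delta^2/2$. By (13) and Lemma 1,
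$$\begin{aligned}
\Big(\prod_tq_{B_t,A_t}\Big)e^{-h(N_a,N_b)D_b^2/2}
&=\exp\Big(\sum_t\ell_{B_t,A_t}-\frac{n\,\Gamma_{ab}(\boldsymbol q,D_b)}R\Big)\\
&\le e^{\kappa(\boldsymbol q)\sqrt n-n\Gamma^*(C)/R}\prod_t\exp\big(\ell^t_{B_t,A_t}\big).
\end{aligned}$$
The pair $(B_t,\ell^t)$ depends only on $A_{1:t-1}$, and $\sum_k\exp(\ell^t_{B_t,k})\le1$. Summing over $A_n$, then over $A_{n-1}$, and so on, shows that the last product sums to at most $1$ over all arm sequences. Insert this into (12) and sum over $b$. ∎

### Appendix E: Proof of Theorem 3

**Lemma 6.** *Suppose a policy selects boxes without using the rewards and outputs an empirically best arm. Let $a=a^\star(C)$. If $\mathbb E_C\,e^{-d_aN_a-d_bN_b}\le\beta$ for all $b\ne a$ and all $\boldsymbol d=\boldsymbol d(a,b,D_b,\theta)$, then the error probability on $C$ is at most $2K\lceil\Delta\sqrt n\,\rceil\beta$.*

*Proof.* Divide $[0,1]$ into $J=\lceil\Delta\sqrt n\,\rceil$ equal intervals. If $\theta^*$ attains $h(N_a,N_b)$, then
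$$\theta^2N_a+(1-\theta)^2N_b=h(N_a,N_b)+(N_a+N_b)(\theta-\theta^*)^2.$$
For the interval midpoint nearest to $\theta^*$, this gives $d_aN_a+d_bN_b\le h(N_a,N_b)D_b^2/2+1/8$. Summing over all midpoints bounds the right side of (12) by $e^{1/8}J\beta$. Now sum over $b$. ∎

To prove Theorem 3, fix $b\ne a$ and $\theta$. By (9), some box $j$ satisfies $\sum_kq_{j,k}(1-e^{-d_k})\ge G^*$. Put $s_k=2d_k/\Delta^2$, so that $e^{-d_k}=\rho^{s_k}$ and $s_a+s_b\le1$. With $y(t)$ denoting the table after $t$ steps, define
$$U_k(t)=\frac{\rho^{N_k(t)}}{M\,y_{j,k}(t)},\qquad V(t)=U_a(t)^{s_a}U_b(t)^{s_b}.$$
Then $V(0)=1$. Since $0<y_{j,k}\le1$, we also have $e^{-d_aN_a-d_bN_b}\le MV(n)$.

The update changes $U_k$ only when box $j$ pulls arm $k$. In that case it multiplies $U_k$ by
$$z_k=\frac{\rho\,y_{j,k}}{1-\rho+\rho\,y_{j,k}}\le\rho,$$
where $y_{j,k}$ is the value before the update. The selection rule ensures that
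$$\bar Rw_j\ge1-\rho+\rho\,y_{j,k}=\frac{1-\rho}{1-z_k}.$$
For $s\in[0,1]$, concavity of $z^s$ makes $(1-z^s)/(1-z)$ nonincreasing on $(0,1)$. Therefore $\bar Rw_j(1-z_k^{s_k})\ge1-\rho^{s_k}$. Conditioning on the history $\mathcal F_t$,
$$\mathbb E[V(t+1)\mid\mathcal F_t]=V(t)\Big(1-\sum_{k\in\{a,b\}}w_jq_{j,k}(1-z_k^{s_k})\Big)\le V(t)\Big(1-\frac{G^*}{\bar R}\Big).$$
Lemma 6 with $\beta=Me^{-nG^*/\bar R}$ gives the first bound of the theorem. The second follows from (2) and $\rho\Delta^2/2\le1-\rho$. ∎

*The baselines.* Under round-robin selection,
$$\mathbb E_C\,e^{-d_aN_a-d_bN_b}\le\prod_m\Big(\sum_kq_{m,k}e^{-d_k}\Big)^{\lfloor n/M\rfloor}\le e^{-\lfloor n/M\rfloor\Gamma^*}.$$
Lemma 6 then gives an exponent of at least $\Gamma^*/M$.

If $\boldsymbol q$ is known, draw an arm $k$ uniformly at each step and select a box maximising $q_{m,k}$. The pulls are then i.i.d., and arm $k$ has probability at least $\max_mq_{m,k}/K$. By (9), Lemma 6 applies with $\beta=(1-G^*/K)^n$. By (2), the exponent is at least $\Gamma^*/\big(K(1+\Delta^2/8)\big)$. ∎
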